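\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{\textbf{#1}}}

\title{Phase transition of matrix scaling in the matrix--vector model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Sinkhorn--Knopp algorithm accesses its input only through matrix--vector products. Kun He showed that its iteration count has a phase transition at density $1/2$. We ask how far other matrix--vector algorithms can improve on these bounds, and whether they can move the threshold.

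Consider $n\times n$ matrices with entries in $[0,1]$ in which every row and column has at least $\gamma n$ entries of size at least $\rho$. Here $\rho\in(0,1)$ is fixed, and the other entries may be zero or arbitrarily small. We count the exact products needed to scale such a matrix to doubly stochastic form with $\ell_1$-error $\varepsilon\le1$; other computation is free. Let $\Lambda=\log(n/\varepsilon)$ and $s=\max\{0,n-2\lceil\gamma n\rceil\}$.

For the upper bound, we give deterministic algorithms that use $O(\Lambda/\log\Lambda)$ products for fixed $\gamma>1/2$, and $O((s+1)\Lambda^2)$ products on scalable matrices of any density. In particular, $O(\Lambda^2)$ products suffice at $\gamma=1/2$, where Sinkhorn--Knopp can need $\Omega(n/\varepsilon)$.

For the lower bound, we show that every randomized algorithm needs $\Omega(\min\{n,\Lambda/\log\Lambda\})$ products, even for $\gamma=1$, and that every deterministic algorithm needs $\lfloor s/2\rfloor$ products on some scalable matrix.

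Thus, for fixed $\gamma$ and inverse polynomial error, the deterministic complexity is $\Theta(\log n/\log\log n)$ above density $1/2$, polylogarithmic at $1/2$, and $\Theta(n)$ below $1/2$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A \emph{scaling} of a nonnegative $n\times n$ matrix $A$ is a matrix $B$ obtained by multiplying the rows and columns of $A$ by positive factors. Writing $r(B)$ and $c(B)$ for the vectors of row and column sums, we measure its error by
\[
\err(B)\triangleq\norm{r(B)-\one}_1+\norm{c(B)-\one}_1 .
\]
We call $B$ an \emph{$\varepsilon$-scaling} if $\err(B)\le\varepsilon$, and we call $A$ \emph{scalable} if it has a scaling of error zero. The standard method for finding the factors is the Sinkhorn--Knopp algorithm~\cite{SK67}, which normalizes rows and columns in turn. One iteration amounts to one product of $A$ or $A^\top$ with a vector. This is a main reason for its use in optimal transport~\cite{Cut13}, where such products parallelize well and can often be evaluated without storing $A$.

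He~\cite{He25} found that the behavior of the algorithm is governed by the density $\gamma$, the guaranteed fraction of large entries in each row and column. For $\gamma>1/2$ it finds an $\varepsilon$-scaling in $O((2\gamma-1)^{-5}\log(n/\varepsilon))$ iterations, however small the remaining entries are. For each $\gamma<1/2$ there are scalable inputs on which it takes $\Omega(n/\varepsilon)$ iterations. The transition was extended to general marginals in~\cite{He26a}. Most recently, He~\cite{He26b} gave positive matrices of density exactly $1/2$ that require $\Omega(n^2)$ iterations at error $1/(400n)$. The same paper proves an $\Omega(n)$ lower bound, at error $n^{-2}$, for methods that start from $A$ and change each entry by a bounded factor per update.

These lower bounds restrict the way in which the scaling is updated. They do not cover methods that take long steps, and they do not bound the information obtainable from products. Methods that use products differently do exist, notably Newton's method with Krylov inner iterations~\cite{KR13,KFJ25}. The fast second-order algorithms of~\cite{CMTV17,AZLOW17} and the strongly polynomial algorithm of~\cite{LSW98} are of another kind, since they work with the individual entries of $A$. Lower bounds against arbitrary matrix--vector algorithms are known for linear systems~\cite{NY83,DEM26}, and against deterministic ones for matrix games~\cite{KS24} and for packing and covering programs~\cite{DK26}. They do not address the role of density in matrix scaling. This leaves two questions.
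\begin{itemize}
\item How many of the products spent by Sinkhorn--Knopp on dense matrices can be saved?
\item Can another matrix--vector algorithm remain fast below density $1/2$?
\end{itemize}

\subsection{Main Results}
We answer the first question up to a constant factor, and the second for deterministic algorithms.

Let $\gamma,\rho\in(0,1]$. A matrix $A\in[0,1]^{n\times n}$ is \emph{$(\gamma,\rho)$-dense} if each row and each column has at least $\lceil\gamma n\rceil$ entries that are at least $\rho$.\footnote{This is the convention of~\cite{He26b}. In~\cite{He25}, some row or column must also attain the bound.} Nothing is assumed about the other entries. A \emph{matrix--vector algorithm} knows $n,\gamma,\rho,\varepsilon$. It adaptively chooses vectors $v\in\mathbb R^n$ and requests $Av$ or $A^\top v$, and finally it outputs the row and column factors of a scaling. Arithmetic is exact, and only the products are counted. Since $n$ products reveal $A$, no more than $n$ are ever needed. Throughout, $n\ge16$, $0<\varepsilon\le1$, and
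\[
\Lambda\triangleq\log(n/\varepsilon),\qquad g\triangleq\lceil\gamma n\rceil,\qquad s\triangleq\max\{0,n-2g\}.
\]

\head{Upper bounds.}
Above the threshold, a sublogarithmic number of products is enough.

\begin{theorem}\label{thm-above}
Let $\gamma\in(1/2,1]$. A deterministic matrix--vector algorithm finds an $\varepsilon$-scaling of every $(\gamma,\rho)$-dense matrix using
\[
O_\rho\left(\frac{\Lambda}{\log\Lambda}+\log^2\frac{2}{2\gamma-1}\right)
\]
products.
\end{theorem}

Compared with~\cite{He25}, this saves a factor $\log\Lambda$, and the multiplier $(2\gamma-1)^{-5}$ becomes an additive polylogarithmic term. The next theorem covers the threshold itself and all lower densities.

\begin{theorem}\label{thm-window}
Let $\gamma\in(0,1]$. A deterministic matrix--vector algorithm finds an $\varepsilon$-scaling of every scalable $(\gamma,\rho)$-dense matrix using $O_\rho((s+1)\Lambda^2)$ products. If $s=0$, scalability need not be assumed.
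\end{theorem}

Neither bound depends on the smallest positive entry or on the size of the scaling factors. In Theorem~\ref{thm-above}, and in Theorem~\ref{thm-window} for $s=0$, the algorithm performs $O(n)$ further arithmetic operations and exponentiations per product. For $s>0$ it also solves auxiliary problems on the entries it has read, and we make no claim about its running time.

Sinkhorn--Knopp achieves neither bound. For even $n$, replace each entry of $\left(\begin{smallmatrix}1&1\\ t&1\end{smallmatrix}\right)$ by a constant block of order $n/2$; compare~\cite{KK93}. For $t=\rho<1$, the algorithm iterates an invertible M\"obius map from a point that is not fixed. Its error decays only geometrically, so it takes $\Omega(\Lambda)$ iterations. For $t=0$, the matrix is $(1/2,1)$-dense and the error after $k\ge1$ normalizations is $n/(k+1)$.

Theorems~\ref{thm-above} and~\ref{thm-window} are proved in Section~\ref{sec-upper}.

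\head{Lower bounds.}
Each unit by which $\lceil\gamma n\rceil$ falls short of $\lfloor n/2\rfloor$ costs a deterministic algorithm at least one product.

\begin{theorem}\label{thm-lower-below}
Let $\gamma\in(0,1/2)$. For every deterministic matrix--vector algorithm that uses fewer than $\lfloor s/2\rfloor$ products, there is a scalable $(\gamma,1)$-dense matrix on which its output has error greater than $1$.
\end{theorem}

Hence Theorem~\ref{thm-window} is optimal among deterministic algorithms up to the factor $\Lambda^2$, for every $s$. For fixed $\gamma$ and $\rho<1$, the better of Theorem~\ref{thm-above} and reading the matrix is optimal up to a constant, even among randomized algorithms.

\begin{theorem}\label{thm-lower-above}
Fix $\rho\in(0,1)$ and let $n$ be sufficiently large. Suppose that a randomized matrix--vector algorithm uses at most $k$ products and, for every $A\in[\rho,1]^{n\times n}$, finds an $\varepsilon$-scaling with probability at least $2/3$. Then $k=\Omega(\min\{n,\Lambda/\log\Lambda\})$.
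\end{theorem}

The four theorems give the following phase transition.

\begin{corollary}
Fix $\gamma\in(0,1]$ and $\rho\in(0,1)$, and let $n^{-O(1)}\le\varepsilon\le1$. On scalable $(\gamma,\rho)$-dense matrices, the worst-case number of products of the best deterministic algorithm is
\[
\begin{cases}
\Theta(\log n/\log\log n)&\text{if }\gamma>1/2,\\
O(\log^2n)&\text{if }\gamma=1/2,\\
\Theta(n)&\text{if }\gamma<1/2.
\end{cases}
\]
\end{corollary}

So the threshold of~\cite{He25} cannot be lowered by any deterministic matrix--vector algorithm. Below it, such an algorithm cannot beat reading the whole matrix by more than a constant factor. If $\gamma$ varies with $n$, then at inverse polynomial error a polylogarithmic deterministic bound is possible exactly when $s$ is polylogarithmic.

Theorem~\ref{thm-lower-below} uses the freedom that the definition of density leaves in the small entries. Its hard matrix has zero entries, and positive entries whose size depends on the algorithm. We do not prove it for randomized algorithms, or for matrices whose positive entries are polynomially bounded below.

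Theorems~\ref{thm-lower-below} and~\ref{thm-lower-above} are proved in Section~\ref{sec-lower}.

\subsection{Technique Overview}
The analysis in~\cite{He25} shows that for $\gamma>1/2$ the large entries of $A$ are scaled to order $1/n$. This fails at the threshold, where the spectral gap can also vanish. Our key observation is that the Frobenius norm of the scaled matrix stays under control: its square is $O_\rho(s+1)$. The proof refines a mass count used by Huber and Law~\cite{HL08} and in~\cite{He25}.

\head{A Newton method controlled by the Frobenius norm.}
A small Frobenius norm makes Krylov methods converge superlinearly, by an argument of Winther~\cite{Win80}, and the gap then enters only through its logarithm. We apply this to Newton's method along a regularization path. The regularized equation is the vector Dyson equation of random matrix theory on the imaginary axis~\cite{AEK19}. We measure residuals through the inverse of a grounded Laplacian, in the spirit of the BMO estimates for quadratic backward stochastic equations~\cite{Tev08}. In this measure, one Newton step lets us shrink the regularization by a constant factor.

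Below the threshold the path can be arbitrarily long. However, all but $O(s)$ of the scaling factors then move in two nearly rigid groups. After reading $O(s)$ rows and columns, we can predict a point near the end of the path within a polynomial factor, and restart from there.

\head{Hiding entries from the products.}
After $k$ products with an upper triangular matrix, all but $k$ of its diagonal entries can still be changed without altering any answer. Density below $1/2$ leaves room for a triangular part with $\lfloor s/2\rfloor$ diagonal blocks, each of which is needed for scaling. This gives a resisting oracle in the sense of~\cite{NY83}. Above the threshold, we encode a Gaussian linear system of dimension $m\approx\Lambda/\log\Lambda$ in a perturbation of the all-ones matrix. By the conditioning method of~\cite{SER18}, each product reduces its residual by a factor of at most $O(m^2)$.

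\section{Preliminary}

A \emph{line} is a row or a column. We index vectors in $\mathbb R^{2n}$ by lines $a,b$. Products, functions and inequalities of vectors are taken entrywise. For sets $\mathcal U,\mathcal V$ of indices, $v(\mathcal U)$ and $W(\mathcal U,\mathcal V)$ denote the sums of the corresponding entries of a vector $v$ and a matrix $W$. Two positive vectors are \emph{within a factor $\kappa$} if all entrywise ratios lie in $[1/\kappa,\kappa]$. Constants in $O(\cdot)$ are absolute, and those in $O_\rho(\cdot)$ may depend on $\rho$.

For a positive vector $\xi=(x,y)\in\mathbb R^{2n}$ and $\mu\ge0$, define
\begin{gather*}
S\triangleq\frac1n\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad
B\triangleq\frac1n\diag(x)A\,\diag(y),\qquad W\triangleq\diag(\xi)S\,\diag(\xi),\\
d\triangleq W\one+\mu\xi,\qquad E\triangleq\mu\sum_a\xi_a,\qquad H\triangleq\diag(d)+W,\qquad M\triangleq\diag(d)-W .
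\end{gather*}
The vector $W\one$ lists the line sums of the scaling $B$, and $H$ is the Jacobian of $d$ with respect to $\log\xi$. Computing $d$, or multiplying a vector by $H$, takes two products. We have $M=\Sigma H\Sigma$ for $\Sigma=\diag(\one,-\one)$. Moreover, $M\one=\mu\xi$ and $H\succeq\mu\,\diag(\xi)$. For $\mu>0$, the matrix $M$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $M^{-1}$ is entrywise nonnegative.

\head{Tools about the regularized equation.}
The following comparison principle holds for every nonnegative $A$.

\begin{lemma}\label{lem-compare}
For each positive $m\in\mathbb R^{2n}$, the equation $\xi\cdot(S\xi+m)=\one$ has a unique positive solution $\xi=\xi[S,m]$. It has the following properties.
\begin{enumerate}
\item If $m$ and $m'$ are within a factor $\kappa$, then so are $\xi[S,m]$ and $\xi[S,m']$.
\item For any set $\cL$ of lines, $\sum_{a\notin\cL}m_a\xi_a-\sum_{a\in\cL}m_a\xi_a$ is nondecreasing in $m_a$ for $a\notin\cL$ and nonincreasing in $m_a$ for $a\in\cL$.
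\end{enumerate}
\end{lemma}
\begin{proof}
The equation says that $z=\log\xi$ minimizes the coercive, strictly convex function $\frac12\sum_{a,b}S_{ab}e^{z_a+z_b}+\sum_a(m_ae^{z_a}-z_a)$. This gives existence and uniqueness.

Let $(x,y)$ and $(x',y')$ be the solutions for $m$ and $m'$, and let $\kappa\ge1$. We claim that
\begin{equation}\label{eq-compare}
m'\le\kappa m\text{ on rows and }m'\ge m/\kappa\text{ on columns}\quad\Longrightarrow\quad x'\ge x/\kappa,\quad y'\le\kappa y.
\end{equation}
Let $t$ be the largest of the ratios $x_i/x_i'$ and $y_j'/y_j$, and suppose $t>\kappa$. Then $1/x_i'=(Ay')_i/n+m_i'<t/x_i$ for every row $i$. Likewise $1/y_j'>1/(ty_j)$ for every column $j$. So no ratio equals $t$, a contradiction. Applying~\eqref{eq-compare} in both directions gives (1).

For (2), increase $m_a$ for one row $a$; columns are symmetric. By~\eqref{eq-compare} with $\kappa=1$, no $x_i$ increases and no $y_j$ decreases. The sum of $m_b\xi_b$ over rows equals the sum over columns, as both are $n-\sum_{i,j}B_{ij}$. Hence the increase of $m_a\xi_a$ equals the sum of the absolute changes of all other terms $m_b\xi_b$. This implies (2).
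\end{proof}

We write $\xi^{(\mu)}\triangleq\xi[S,\mu\one]$, and $E_\mu$ for the value of $E$ at $(\xi^{(\mu)},\mu)$. By the lemma, $E_\mu$ is continuous and nondecreasing in $\mu$. Any positive $\xi$ with $W\one<\one$ equals $\xi[S,m]$ for $m=(\one-W\one)/\xi$. So part (2) with $\cL=\emptyset$ gives, for such a $\xi$,
\begin{equation}\label{eq-certificate}
E_\mu\le\norm{\one-W\one}_1\qquad\text{whenever}\quad 0<\mu\le\min_a\frac{1-(W\one)_a}{\xi_a}.
\end{equation}
If $A$ is scalable, slightly shrinking an exact scaling shows that $E_\mu\to0$ as $\mu\to0$.

\head{Tools for linear systems.}
The next lemma is a form of Winther's bound~\cite{Win80} with an $\ell_\infty$ guarantee.

\begin{lemma}\label{lem-solve}
Let $\Phi\ge1$ and $0<\sigma,\eta\le1/2$. Suppose that $d\in[1/2,2]^{2n}$, that $\norm{B}_F^2\le\Phi$, that all entries of $W$ are at most $1/(\sigma n)$, and that all nonzero eigenvalues of $H$ are at least $\sigma$. Put $t=3+\log(1/(\sigma\eta))$. Given $f$ in the range of $H$, one can find $h$ with $\norm{Hh-f}_\infty\le\eta\norm f_\infty$ using $O(\Phi t)$ products. If $\Phi=O_\rho(1)$, then $O_\rho(t/\log t)$ products suffice.
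\end{lemma}
\begin{proof}
Let $D=\diag(d)$ and $V=D^{-1/2}WD^{-1/2}$. Then $\norm V_F^2\le8\Phi$, and the nonzero eigenvalues of $I+V=D^{-1/2}HD^{-1/2}$ are at least $\sigma/2$. List the eigenvalues of $V$ other than $-1$ as $\lambda_1,\lambda_2,\dots$ by decreasing modulus, padding with zeros. The polynomial $p(z)=\prod_{j\le k}(\lambda_j-z)/(1+\lambda_j)$ satisfies $p(-1)=1$ and vanishes at $\lambda_1,\dots,\lambda_k$. At most $32\Phi$ of the $\lambda_j$ are below $-1/2$. Therefore, for every $i$, the AM--GM inequality gives
\[
|p(\lambda_i)|\le\prod_{j\le k}\frac{2|\lambda_j|}{1+\lambda_j}\le\sigma^{-32\Phi}\left(\frac{128\Phi}{k}\right)^{k/2}\triangleq\eta_k .
\]
The minimal residual method~\cite{PS75} minimizes the Euclidean residual over the Krylov space. Applied to $(I+V)z=D^{-1/2}f$, it thus reaches relative residual $\eta_k$ in $k$ steps. For $h_0=D^{-1/2}z$ and $u=f-Hh_0$, we get $\norm u_2\le2\eta_k\norm f_2$, and so $\norm u_1\le4n\eta_k\norm f_\infty$.

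Set $h=h_0+D^{-1}u$. Then $Hh-f=WD^{-1}u$, whose entries have modulus at most $8\eta_k\norm f_\infty/\sigma$. The condition $8\eta_k/\sigma\le\eta$ holds for some $k=O(\Phi t)$, and for some $k=O_\rho(t/\log t)$ when $\Phi=O_\rho(1)$.
\end{proof}

\head{Definitions about centering.}
Throughout, $\beta\triangleq1/100$.

\begin{definition}
Let $\mu>0$ and $0<\delta\le\beta$. The pair $(\xi,\mu)$ is \emph{$\delta$-centered} if $M\phi\ge|d-\one|$ for some $\phi\in[0,\delta]^{2n}$. It is \emph{centered} if it is $\beta$-centered.
\end{definition}

We have $(M\phi)_a\le\delta d_a$ and $\one^\top M\phi=\mu\,\xi^\top\phi\le\delta E$. Hence a $\delta$-centered pair satisfies
\begin{equation}\label{eq-centered}
\norm{d-\one}_\infty\le2\delta,\qquad\norm{d-\one}_1\le\delta E,\qquad\err(B)\le2E .
\end{equation}
In particular $d\in[1/2,2]^{2n}$. So all line sums and entries of $B$ are at most $2$, and $\xi\le2/\mu$.

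\section{Upper bounds}\label{sec-upper}

In this section we prove Theorems~\ref{thm-above} and~\ref{thm-window}.

\subsection{Following the Regularization Path}
The result of this subsection needs no density assumption.

\begin{theorem}\label{thm-path}
Let $A$ have entries in $[0,K]$, let $\mu_0=10\sqrt K$, and let $0<\mu_1\le\mu_0$ and $\Phi\ge1$. Suppose that $\norm B_F^2\le\Phi$ at every centered pair with $\mu\in[\mu_1,\mu_0]$. Then a centered pair $(\xi,\mu_1)$ can be found with $O(\Phi\log^2(2\mu_0/\mu_1))$ products. The vector $\xi$ is within a factor $2$ of $\xi^{(\mu_1)}$, and $\err(B)\le4E_{\mu_1}$.
\end{theorem}

The proof rests on the quadratic convergence of inexact Newton steps.

\begin{lemma}\label{lem-newton}
Let $(\xi,\mu)$ be $\delta$-centered, and let $Hh=\one-d+u$ with $|u|\le\delta^2\mu\xi$. Then $\norm h_\infty\le1.01\delta$, and $(\xi e^h,\mu)$ is $9\delta^2$-centered.
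\end{lemma}
\begin{proof}
For a vector $v$, define $\Gamma(v)_a\triangleq\sum_bW_{ab}(v_a-v_b)^2+\mu\xi_av_a^2$. Since $(Mv)_a=\sum_bW_{ab}(v_a-v_b)+\mu\xi_av_a$, we have the identity
\begin{equation}\label{eq-gamma}
\Gamma(v)=2v\cdot Mv-M(v^2).
\end{equation}
Let $f=\Sigma h$. Then $|Mf|=|Hh|\le|d-\one|+\delta^2\mu\xi$, so
\[
|h|=|f|\le M^{-1}|Mf|\le\delta+\delta^2\le1.01\delta .
\]
Put $\psi=M^{-1}\Gamma(f)$. By~\eqref{eq-gamma}, $0\le\psi\le2\norm f_\infty M^{-1}|Mf|\le2.05\delta^2$.

Primes will denote quantities at $(\xi e^h,\mu)$. We have $W'_{ab}=W_{ab}e^{h_a+h_b}$, and $|h_a+h_b|=|f_a-f_b|$ whenever $W_{ab}\ne0$. As $0\le e^t-1-t\le t^2$ for $|t|\le1$,
\begin{equation}\label{eq-remainder}
|d'-\one|\le|u|+\Gamma(f).
\end{equation}
Also $|e^t-1|\le\sqrt2\,|t|e^{t/2}$ for $|t|\le1$. By the Cauchy--Schwarz inequality,
\[
|(M'-M)\psi|\le\sqrt{2\,\Gamma(f)\,\Gamma'(\psi)}\le\tfrac12\Gamma(f)+\Gamma'(\psi).
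\]
Thus $M'\psi\ge\frac12\Gamma(f)-\Gamma'(\psi)$. Combined with~\eqref{eq-gamma} for $M'$, this gives
\[
M'(\psi-\psi^2)=(1-2\psi)\cdot M'\psi+\Gamma'(\psi)\ge\tfrac12(1-2\psi)\cdot\Gamma(f)\ge\tfrac13\Gamma(f).
\]
Let $\phi=3(\psi-\psi^2)+2\delta^2\one$. Then $0\le\phi\le9\delta^2$, and $M'\phi\ge\Gamma(f)+2\delta^2\mu\xi'\ge|d'-\one|$ by~\eqref{eq-remainder}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-path}]
The pair $(\one/\mu_0,\mu_0)$ is centered, because there $|d-\one|\le K/\mu_0^2=\beta$ and $M\one=\one$.

Consider a centered pair $(\xi,\mu)$ with $\mu\in[\mu_1,\mu_0]$, and let $\sigma=\mu^2/(3\mu_0^2)$. From $\xi\le2/\mu$ and $d\ge1/2$ we get
\[
nW_{ab}\le\frac{4K}{\mu^2}\le\frac1\sigma,\qquad\mu\xi_a\ge\frac{\mu}{2(2K/\mu+\mu)}\ge\sigma .
\]
So $H\succeq\sigma I$. By Lemma~\ref{lem-solve} with $\eta=\beta^2\sigma$, a step as in Lemma~\ref{lem-newton} costs $O(\Phi\log(1/\sigma))$ products. It yields a $(\beta/10)$-centered pair, which we again call $(\xi,\mu)$, with a witness $\phi$.

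Now replace $\mu$ by $(1-c)\mu$, where $0\le c\le\beta/3$. This subtracts $c\mu\xi$ from $d$ and from the diagonal of $M$. The new quantities satisfy
\[
M'(\phi+2c\one)\ge|d-\one|-c\beta\mu\xi+2c(1-c)\mu\xi\ge|d-\one|+c\mu\xi\ge|d'-\one| .
\]
Since $\beta/10+2c\le\beta$, the new pair is centered. We reach $\mu_1$ after $O(\log(2\mu_0/\mu_1))$ such stages.

By Lemma~\ref{lem-newton}, exact Newton steps from the final pair converge to a solution of $d=\one$, and their $\ell_\infty$-lengths sum to less than $\log2$. So $\xi$ is within a factor $2$ of $\xi^{(\mu_1)}$. The error bound follows from~\eqref{eq-centered}.
\end{proof}

\subsection{Bounding the Frobenius Norm Along the Path}
Given $\xi=(x,y)$, let $I$ be the $g$ rows with smallest $x_i$ and $J$ the $g$ columns with smallest $y_j$. Define
\[
p\triangleq x(I)/n,\qquad q\triangleq y(J)/n,\qquad X\triangleq\frac1n\sum_a\xi_a,\qquad\text{so that }E=n\mu X.
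\]

\begin{lemma}\label{lem-structure}
Let $A$ be $(\gamma,\rho)$-dense with $g\ge n/4$, and let $(\xi,\mu)$ be centered with $\mu\le10$. Then:
\begin{enumerate}
\item $p,q\le6/(\rho X)$, and $1/(2X+20)\le\xi_a\le16(X+10)/\rho$ for every line $a$;
\item if $X^2\ge100/\rho$, then $B(I^c,J^c)+E/3\le n-2g+npq$;
\item $\norm B_F^2=O(\rho^{-2}+s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each line of $A$ has $g$ entries of size at least $\rho$, and each line sum of $B$ is at most $2$. Hence
\begin{equation}\label{eq-max}
\max_ix_i\le\frac2{\rho q},\qquad\max_jy_j\le\frac2{\rho p}.
\end{equation}
The row sums and column sums of $B$ have the same total, so $\mu|\sum_ix_i-\sum_jy_j|\le\norm{d-\one}_1\le\beta E$. Thus both maxima in~\eqref{eq-max} are at least $X/3$, which bounds $p$ and $q$. The lower bound on $\xi_a$ follows from $1/2\le d_a\le\xi_a(X+10)$. It gives $p,q\ge1/(8X+80)$, and~\eqref{eq-max} completes (1).

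For (2), write $r=r(B)$ and $c=c(B)$, so that $(r,c)=d-\mu\xi$. By~\eqref{eq-centered},
\begin{align*}
B(I,J)-B(I^c,J^c)&=\tfrac12\bigl(r(I)-r(I^c)+c(J)-c(J^c)\bigr)\\
&\ge2g-n+\tfrac12(1-\beta)E-n\mu(p+q).
\end{align*}
Here $B(I,J)\le npq$, and $p+q\le12/(\rho X)\le0.12X$. This proves (2).

For (3), column $j$ contributes at most $2\max_iB_{ij}\le2y_j\max_ix_i/n$ to $\norm B_F^2$. If $X^2<100/\rho$, then summing over $j$ and using (1) gives $O(\rho^{-2})$. Suppose now that $X^2\ge100/\rho$. By~\eqref{eq-max}, the columns in $J$ contribute at most $4/\rho$ in total, and so do the rows in $I$. The entries in $I^c\times J^c$ are at most $\min\{2,4/(\rho^2npq)\}$, and by (2) they sum to at most $s+npq$. So they contribute at most $2s+4/\rho^2$.
\end{proof}

This already settles the critical case.

\begin{proof}[Proof of Theorem~\ref{thm-window} for $s=0$]
At a centered pair with $\mu\le10$, either $X^2<100/\rho$, or Lemma~\ref{lem-structure} gives $\mu X/3\le36/(\rho X)^2$. In both cases $E=n\mu X=O_\rho(n\mu^{2/3})$. Apply Theorem~\ref{thm-path} with $K=1$, $\Phi=O(\rho^{-2})$ and $\mu_1=c_\rho(\varepsilon/n)^{3/2}$, for a small constant $c_\rho>0$. This takes $O_\rho(\Lambda^2)$ products, and $\err(B)\le2E\le\varepsilon$.
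\end{proof}

\subsection{Superlinear Convergence Above the Threshold}
For $\gamma>1/2$ we leave the path early and finish with unregularized Newton steps.

\begin{proof}[Proof of Theorem~\ref{thm-above}]
Let $\alpha=2\gamma-1$. At a centered pair with $\mu\le10$, Lemma~\ref{lem-structure} shows that either $X^2<100/\rho$ or $\alpha\le pq\le36/(\rho X)^2$. Hence there is $Q=O_\rho(\alpha^{-1/2})$ such that $2/Q\le\xi\le Q/2$ at all such pairs. Call a vector \emph{admissible} if it is within a factor $2$ of the vector of such a pair. An admissible $\xi$ satisfies $1/Q\le\xi\le Q$ and $\norm B_F^2=O_\rho(1)$.

We first bound the spectral gap for admissible $\xi$ and $\mu=0$. Let $\zeta=\Sigma\one$, so that $H\zeta=0$. For $h=(v,-w)$, put $\mathcal E=\sum_{A_{ij}\ge\rho}(v_i-w_j)^2$. Then
\[
h^\top Hh=\sum_{i,j}B_{ij}(v_i-w_j)^2\ge\frac{\rho\,\mathcal E}{nQ^2}.
\]
Any two rows have entries at least $\rho$ in at least $\alpha n$ common columns. So $\alpha n\sum_{i,i'}(v_i-v_{i'})^2\le4n\mathcal E$, that is, $\sum_i(v_i-\bar v)^2\le2\mathcal E/(\alpha n)$ for the mean $\bar v$. By the density of the columns,
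\[
\frac n2\sum_j(w_j-\bar v)^2\le2\mathcal E+2n\sum_i(v_i-\bar v)^2\le\frac{6\mathcal E}\alpha .
\]
Thus $\norm{h-\bar v\zeta}_2^2\le14\mathcal E/(\alpha n)$. So $\zeta$ spans the kernel of $H$, and the other eigenvalues are at least $\sigma\triangleq\rho\alpha/(14Q^2)$. Also $W_{ab}\le1/(\sigma n)$ and $\one-d\perp\zeta$.

Suppose that in addition $\norm{d-\one}_\infty\le\delta\le\sigma^2/24$. Use Lemma~\ref{lem-solve} with $\eta=\delta$ to find $h$ with $\norm{Hh-(\one-d)}_\infty\le\delta^2$, and project $h$ onto $\zeta^\perp$. Then $\norm{Hh}_\infty\le2\delta$, so $\norm h_1\le4n\delta/\sigma$ by the gap. Since $d\cdot h=Hh-Wh$, we get $\norm h_\infty\le12\delta/\sigma^2$. As in~\eqref{eq-remainder}, the point $\xi e^h$ satisfies
\[
\norm{d'-\one}_\infty\le\delta^2+8\norm h_\infty^2\le R\delta^2,\qquad R\triangleq1200/\sigma^4 .
\]

Let $\delta_t=2^{-2^t}/R$. The algorithm follows the path down to $\mu=\delta_0/Q$. It then applies Lemma~\ref{lem-newton} another $O(\log\log R)$ times, until the pair is $(\delta_0/4)$-centered. This costs $O_\rho(\log^2R)$ products. After setting $\mu=0$, we have $\norm{d-\one}_\infty\le\delta_0$ by~\eqref{eq-centered}.

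Now repeat the step above with $\delta=\delta_0,\delta_1,\dots$, noting that $R\delta_t^2=\delta_{t+1}$. The step lengths sum to at most $12/(\sigma^2R)<\log2$, so all iterates are admissible. Stop at the first $t$ with $2n\delta_t\le\varepsilon$; then $2^t=O(\Lambda)$. By Lemma~\ref{lem-solve}, the steps with $2^t\le\log R$ cost $O_\rho(\log^2R)$ in total, and each later step costs $O_\rho(2^t/t)$. The latter costs sum to $O_\rho(\Lambda/\log\Lambda)$. Finally, $\log R=O_\rho(\log(2/\alpha))$.
\end{proof}

\subsection{Skipping Along the Path Below the Threshold}
In this subsection we prove Theorem~\ref{thm-window} for $s\ge1$. If $s>\rho n/200$, we read the whole matrix with $n=O_\rho(s)$ products. So assume $1\le s\le\rho n/200$, and define
\[
N\triangleq\frac{100n}{\rho\varepsilon},\qquad\mu_1\triangleq N^{-60}.
\]
By Theorem~\ref{thm-path} and Lemma~\ref{lem-structure}, we find a centered pair $(\xi,\mu_1)$ with $O_\rho(s\Lambda^2)$ products. If its error is at most $\varepsilon$, we stop. Otherwise $E_{\mu_1}>\varepsilon/4$. Since $A$ is scalable, there is then a number $\mu_*<\mu_1$ with
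\[
E_{\mu_*}=\varepsilon/100 .
\]
The algorithm does not know $\mu_*$, which can be arbitrarily small. Call a line $a$ \emph{high} if $\xi_a>1$ at the computed pair, and \emph{low} otherwise. For the analysis, call it \emph{top} if $\mu_*\xi^{(\mu_*)}_a\ge N^{-2}$. By Lemma~\ref{lem-compare}(1), every top line satisfies
\begin{equation}\label{eq-top}
\xi_a^{(\mu)}\ge N^{-2}/\mu\qquad\text{for all }\mu\ge\mu_* .
\end{equation}

\begin{lemma}\label{lem-classes}
Every top line is high. The following statements hold, also with rows and columns exchanged.
\begin{enumerate}
\item There are at least $g-2$ top rows and at least $g$ low rows. At most $s+2$ high rows are not top.
\item Each top column has an entry of size at least $\rho$ in all but at most $s+2$ of the low rows.
\end{enumerate}
\end{lemma}
\begin{proof}
At the centered pair $(\xi^{(\mu_*)},\mu_*)$ we have $\rho X=1/(N\mu_*)$, so $q\le6N\mu_*$ by Lemma~\ref{lem-structure}. The columns in $J$ have total mass $g-\mu_*nq\ge g-1$. The rows that are not top supply at most $nqN^{-2}/\mu_*\le1$ of it. Each row has mass at most $1$, so at least $g-2$ rows are top. The same holds for columns.

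By~\eqref{eq-top}, a top line has $\xi^{(\mu_1)}_a\ge N^{58}$. A line $b$ that meets it in an entry of size at least $\rho$ has $\xi^{(\mu_1)}_b\le n/(\rho N^{58})\le N^{-57}$. The computed vector is within a factor $2$ of $\xi^{(\mu_1)}$, so $a$ is high and $b$ is low. Thus each top column has entries of size at least $\rho$ in at least $g$ low rows. The remaining counts follow from $n=2g+s$.
\end{proof}

One product reads all entries of a chosen line. We next read the lines that could disturb the division into high and low.

\begin{lemma}\label{lem-read}
With $O(s)$ products one can read a set $\cZ$ of $O(s)$ lines such that the sets $\cH$ and $\cL$ of unread high and low lines have the following properties.
\begin{enumerate}
\item For each line in $\cL$, its entries in unread top lines sum to at least $\rho n/16$.
\item The sum $\omega$ of the entries of $A$ whose row and column both lie in $\cH$ is known, and $\omega\le N^7\mu_*^2$.
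\end{enumerate}
\end{lemma}
\begin{proof}
Two products give, for each low line, the sum of its entries in high lines. Read the low lines for which this sum is below $\rho n/8$. Such a row has entries smaller than $\rho$ in at least $g-2-n/8\ge n/4$ top columns. By Lemma~\ref{lem-classes}(2), there are at most $4(s+2)$ such rows, and similarly for columns.

Next repeat the following $2s+5$ times. Consider the submatrix of unread high rows and columns. Use one product to find its row of largest sum, and read that row. Select the largest entry of this row within the submatrix, and read its column. At the end, one more product gives $\omega$.

The selected entries lie in distinct rows and columns. By Lemma~\ref{lem-classes}(1), one of them lies in a top row and a top column. Its scaled value at $\mu_*$ is at most $1$, so the entry is at most $nN^4\mu_*^2$. When it was selected, the entries of the submatrix summed to at most $n^2$ times this entry. Hence $\omega\le n^3N^4\mu_*^2$, which gives (2).

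Finally, at most $3s+7$ high columns are read or not top, and likewise for rows. Since $3s+7\le\rho n/16$, we obtain (1).
\end{proof}

Write $S=S^{\mathrm k}+S^{\mathrm u}$, where $S^{\mathrm u}$ keeps the entries between unread lines. The matrix $S^{\mathrm k}$ is known. We predict the effect of $S^{\mathrm u}$ by setting
\[
\hat m^{(\mu)}_a\triangleq\begin{cases}1/\mu&a\in\cL,\\ \mu&a\notin\cL,\end{cases}\qquad\qquad\hat\xi^{(\mu)}\triangleq\xi[S^{\mathrm k},\hat m^{(\mu)}].
\]
Computing $\hat\xi^{(\mu)}$ requires no products.

\begin{lemma}\label{lem-predict}
Without further products one can compute at most two positive numbers, one of which, $\tau$, has the following property. There is $\mu_\circ\in[\mu_*,\mu_1]$ such that $E_{\mu_\circ}\le3\varepsilon/100$, the number $\tau$ is within a factor $N^8$ of $\mu_\circ$, and $\hat\xi^{(\tau)}$ is within a factor $N^{16}$ of $\xi^{(\mu_\circ)}$.
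\end{lemma}
\begin{proof}
Let $P=N^8$ and $\mu\in[\mu_*,\mu_1]$. Write $\xi=\xi^{(\mu)}$ and $m=\mu\one+S^{\mathrm u}\xi$, so that $\xi=\xi[S^{\mathrm k},m]$ and $\xi\le1/\mu$. We claim that $m$ is within a factor $P$ of $\hat m^{(\mu)}$.
\begin{itemize}
\item For $a\in\cZ$, we have $m_a=\mu$.
\item For $a\in\cL$, \eqref{eq-top} and Lemma~\ref{lem-read}(1) give $N^{-3}/\mu\le m_a\le2/\mu$. In particular $\xi_a\le N^3\mu$.
\item For $a\in\cH$, it follows that $\mu\le m_a\le\mu+N^3\mu+\omega/\mu\le P\mu$.
\end{itemize}
This proves the claim. By Lemma~\ref{lem-compare}(1), the assertion about $\hat\xi^{(\tau)}$ will follow from the one about $\tau$.

Let $F(\cdot)$ be the signed sum of Lemma~\ref{lem-compare}(2) for the matrix $S^{\mathrm k}$ and the set $\cL$. The function $\hat F(t)\triangleq F(\hat m^{(t)})$ is known and continuous. By the claim, $\hat F(\mu/P)\le F(m)\le\hat F(P\mu)$. The entries between $\cH$ and $\cL$ cancel in $F(m)$, so
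\[
F(m)=E_\mu+W(\cH,\cH)-W(\cL,\cL)-2\mu\,\xi(\cL).
\]
Here $0\le W(\cH,\cH)\le\omega/\mu^2$, and the two subtracted terms total at most $N^7\mu^2\le\varepsilon/100$. Therefore
\begin{equation}\label{eq-sandwich}
\hat F(\mu/P)\le E_\mu+\omega/\mu^2,\qquad E_\mu\le\hat F(P\mu)+\varepsilon/100 .
\end{equation}

The two candidates are $\sqrt\omega$, if it is positive, and the largest $\hat\mu\in(0,\mu_1]$ with $\hat F(\hat\mu)\le\varepsilon/50$, if it exists. If $\omega/\mu_*^2\ge\varepsilon/100$, then $\tau=\sqrt\omega$ and $\mu_\circ=\mu_*$ work, by Lemma~\ref{lem-read}(2). Otherwise the first inequality in~\eqref{eq-sandwich} at $\mu_*$ shows that $\hat\mu$ exists and $\hat\mu\ge\mu_*/P$. Take $\tau=\hat\mu$ and $\mu_\circ=\max\{\mu_*,\hat\mu/P\}$. These are within a factor $P$. The bound on $E_{\mu_\circ}$ holds by the definition of $\mu_*$ or by the second inequality in~\eqref{eq-sandwich}.
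\end{proof}

Fix this $\tau$, and abbreviate $\hat m=\hat m^{(\tau)}$ and $\hat\xi=\hat\xi^{(\tau)}$. Let $\cZ'=\cZ\cup\{a\mid\hat m_a\hat\xi_a<1/2\}$. In the scaling of $S^{\mathrm k}$ by $\hat\xi$, each line of $\cZ'\setminus\cZ$ shares mass more than $1/2$ with lines of $\cZ$. Hence $|\cZ'|\le3|\cZ|=O(s)$. Let $\cH'=\cH\setminus\cZ'$, $\cL'=\cL\setminus\cZ'$ and $\theta=N^{-15}/\tau$. Define
\[
\pi_a\triangleq\begin{cases}\hat\xi_a&a\in\cZ',\\ \theta&a\in\cH',\\ 1/\theta&a\in\cL',\end{cases}\qquad\qquad A'_{ij}\triangleq\pi_iA_{ij}\pi_j\quad\text{for each row $i$ and column $j$}.
\]
A product with $A'$ costs one product with $A$, and every scaling of $A'$ is a scaling of $A$. Since $\hat m_a\hat\xi_a\in[1/2,1]$ outside $\cZ'$, Lemma~\ref{lem-predict} gives
\begin{equation}\label{eq-bounded}
N^{-32}\le\xi^{(\mu_\circ)}/\pi\le N^{32}.
\end{equation}
The entries of $A'$ between $\cH'$ and $\cL'$ are those of $A$. The entries within $\cH'$ are at most $\omega\theta^2\le N^{-7}$, as $\mu_*\le N^8\tau$. The entries within $\cL'$ are at most $\theta^{-2}\le N^{-74}$, as $\tau\le N^8\mu_1$.

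\begin{lemma}\label{lem-restart}
For the matrix $A'$, every centered pair with $\mu\ge N^{-33}$ satisfies $\norm B_F^2=O(s+1/\rho)$.
\end{lemma}
\begin{proof}
Let $\cT$ be the set of top lines in $\cH'$. By Lemma~\ref{lem-classes}, only $O(s)$ lines lie outside $\cT\cup\cL'$, and $|\cT|\le|\cL'|+O(s)$. Any $O(s)$ lines contribute $O(s)$ to $\norm B_F^2$, to the total mass, and to $E$. So it suffices to treat the entries among $\cT$ and $\cL'$.

Let $J'$ consist of the columns in $\cL'$, except for the $s+2$ with largest $y_j$. By Lemma~\ref{lem-classes}(2), each row $i\in\cT$ satisfies $\rho x_i\,y(J')/n\le2$. The entries in these rows and in the columns of $J'$ therefore contribute at most $2\max_{i\in\cT}x_i\,y(J')/n\le4/\rho$. The columns of $\cT$ and rows of $\cL'$ are handled in the same way. Next, $\xi\le2N^{33}$ gives $W(\cL',\cL')\le1$. As entries are at most $2$, it remains to show that $W(\cT,\cT)=O(s)$.

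Suppose $W(\cT,\cT)>1$. Then some row $i$ and column $j$ in $\cT$ satisfy $x_iy_j\ge N^6$. Since $\xi\le2/\mu$, both $x_i$ and $y_j$ are at least $N^6\mu/2$. It follows that $\mu\,y(J')\le2n\mu/(\rho x_i)\le1$, and similarly for the rows of $\cL'$. Hence $\mu\,\xi(\cL')=O(s)$ and $E\le\mu\,\xi(\cT)+O(s)$. The mass between $\cT$ and $\cL'$ cancels in $d(\cT)-d(\cL')$. So by~\eqref{eq-centered},
\[
W(\cT,\cT)+\mu\,\xi(\cT)-O(s)\le d(\cT)-d(\cL')\le|\cT|-|\cL'|+\beta E\le\beta\mu\,\xi(\cT)+O(s).
\]
This gives $W(\cT,\cT)=O(s)$.
\end{proof}

Now we can complete the proof of Theorem~\ref{thm-window}.

\begin{proof}[Proof of Theorem~\ref{thm-window} for $s\ge1$]
The vector $\xi^{(\mu_\circ)}/\pi$ scales $A'$ to a matrix with line sums at most $1$ and error $E_{\mu_\circ}$. By~\eqref{eq-bounded}, the entries of $A'$ are therefore at most $K\triangleq N^{65}$. Multiply this vector by $1-1/N$. All line sums are then at most $1-1/N$, and the error is at most $3\varepsilon/100+4n/N\le7\varepsilon/100$. By~\eqref{eq-certificate} and~\eqref{eq-bounded}, the path of $A'$ satisfies $E_\mu\le7\varepsilon/100$ at $\mu=N^{-33}$.

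Follow the path of $A'$ from $10\sqrt K$ down to $N^{-33}$. By Theorem~\ref{thm-path} and Lemma~\ref{lem-restart}, this takes $O_\rho(s\Lambda^2)$ products and gives error at most $28\varepsilon/100$. The algorithm does this for both candidates of Lemma~\ref{lem-predict}, abandoning a run that breaks down or exceeds this budget. It evaluates the error of each result with two products and outputs the better one.
\end{proof}

\section{Lower bounds}\label{sec-lower}

In this section we prove Theorems~\ref{thm-lower-below} and~\ref{thm-lower-above}.

\subsection{Linear Lower Bound Below the Threshold}
Call an $L\times L$ matrix $T$ \emph{valid} if it is upper triangular, its entries above the diagonal lie in $(0,1)$, and its diagonal entries lie in $[0,1)$.

\begin{lemma}\label{lem-triangular}
Consider a deterministic algorithm that requests fewer than $L$ products with a matrix or its transpose. There is a valid $T$ with a zero diagonal entry such that valid matrices with positive diagonal, arbitrarily close to $T$, give the algorithm the same answers as $T$.
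\end{lemma}
\begin{proof}
Let $\mathcal X$ be the span of the vectors multiplied so far by the transpose, and $\mathcal Y$ the span of those multiplied by the matrix. Call an index $i$ \emph{free} if there are $u\perp\mathcal X$ and $v\perp\mathcal Y$ with
\[
u_i=v_i=1,\qquad u_k=0\text{ for }k>i,\qquad v_k=0\text{ for }k<i .
\]
The matrix $uv^\top$ is upper triangular, and its only nonzero diagonal entry is a $1$ in position $(i,i)$. Adding a small positive multiple of it to a valid matrix preserves validity and all answers given so far. We call this operation \emph{raising} $i$.

In a subspace of dimension $r$, the last nonzero coordinate of a nonzero vector can occupy exactly $r$ positions, by the echelon form. The same holds for the first nonzero coordinate. So at least $L-\dim\mathcal X-\dim\mathcal Y\ge1$ indices are free at all times. The set of free indices can only shrink.

We maintain a valid $T$ such that $T_{ii}=0$ exactly when $i$ is free. Initially the diagonal is zero and the entries above it are $1/2$. When a query arrives, we first raise each index that the query will make non-free, using the spaces $\mathcal X,\mathcal Y$ from before the query. We then answer with the updated matrix. The final $T$ is consistent with all answers and has a free index. Raising all free indices by arbitrarily small amounts gives the required nearby matrices.
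\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower-below}]
Let $L=\lfloor s/2\rfloor\ge1$. Split $\{1,\dots,n\}$ into consecutive blocks numbered $0,1,\dots,L+1$, of sizes $g,2,\dots,2,n-g-2L$. The last size is at least $g$. For a valid $T$, let
\[
A(T)\triangleq\begin{pmatrix}\mathbf J&\mathbf J&\mathbf J\\0&T\otimes\mathbf J_2&\mathbf J\\0&0&\mathbf J\end{pmatrix}+e_ne_1^\top ,
\]
where $\mathbf J$ denotes an all-ones block and $\mathbf J_2$ has order $2$. The first $g$ rows and the last $g$ columns consist of ones, so $A(T)$ is $(\gamma,1)$-dense. A product with $A(T)$ or its transpose can be computed from one product with $T$ or its transpose.

If $T$ has positive diagonal, then $A(T)$ is positive on and above the diagonal and in position $(n,1)$. Its digraph is strongly connected and has all loops. So every positive entry lies on a permutation of positive entries. Every such matrix is scalable, by the theorem of Sinkhorn and Knopp~\cite{SK67}.

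Suppose instead that $T_{ii}=0$. Let $R$ be the rows of blocks $i,\dots,L+1$ other than row $n$, and let $C$ be the columns of blocks $0,\dots,i$. Then $A(T)$ vanishes on $R\times C$, and $|R|+|C|=n+1$. The row and column sums $r,c$ of any scaling thus satisfy $r(R)\le c(C^c)$ and $c(C)\le r(R^c)$. Since $|R|=|C^c|+1$, the rows $R$ and columns $C^c$ contribute at least $1$ to the error. So do the columns $C$ and rows $R^c$. Hence every scaling of $A(T)$ has error at least $2$.

Take $T$ from Lemma~\ref{lem-triangular}. The algorithm outputs the same factors on $A(T)$ and on $A(T')$ for each nearby matrix $T'$ of the lemma. For fixed factors, the error is continuous in the matrix. So it exceeds $1$ on the scalable matrix $A(T')$ once $T'$ is close enough to $T$.
\end{proof}

\subsection{Tight Lower Bound Above the Threshold}
Let $G$ be a symmetric $m\times m$ matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Put $T=I+m^{-2}G$. We use two standard facts. First, $\norm G\le3\sqrt m$ with probability $1-o(1)$ as $m\to\infty$. Second, suppose that $G$ has been applied to adaptively chosen vectors spanning a space $V$. Given the answers, the compression of $G$ to $V^\perp$ is a Gaussian matrix of the same kind in dimension $m-\dim V$. This follows from rotation invariance; see~\cite{SER18}.

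\begin{lemma}\label{lem-linear}
Suppose that a deterministic algorithm uses at most $m/2-1$ products with $G$ and outputs $w\in\mathbb R^m$. With probability $1-o(1)$,
\[
\norm{Tw-e_1}_2\ge\tfrac12(3m^2)^{-m/2}.
\]
\end{lemma}
\begin{proof}
By orthogonalizing and adding queries, we may assume that the queries are orthonormal vectors $v_1,\dots,v_k$ with $k=\lfloor m/2\rfloor$, and that $w$ lies in their span. Let $V_t$ be the span of the first $t$. Almost surely the compression of $T$ to each $V_t$ is invertible, since each new pivot has a continuous conditional distribution. Let $r_t$ be the unique vector in $e_1+TV_t$ orthogonal to $V_t$. Thus $r_0=e_1$.

Let $v=v_{t+1}$, and let $p$ be the vector in $v+V_t$ with $Tp\perp V_t$. Then
\[
r_{t+1}=r_t-\lambda Tp,\qquad\lambda=\frac{\langle v,r_t\rangle}{\langle v,Tp\rangle}.
\]
The vectors $r_t$, $p$ and $T(p-v)$ are determined by the first $t$ answers. Condition on these answers and on $\langle v,Gv\rangle$, which fixes $\lambda$. The projection of $Gv$ onto $V_{t+1}^\perp$ is still a standard Gaussian vector, of dimension at least $m/2$. The vector $r_{t+1}\in V_{t+1}^\perp$ is a fixed vector minus $\lambda m^{-2}$ times this projection. A ball of radius $1$ has Gaussian measure $e^{-\Omega(m)}$. So with probability $1-o(1)$, we have $\norm{r_{t+1}}_2\ge|\lambda|m^{-2}$ in all $k$ steps.

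Assume also that $\norm G\le3\sqrt m$, so that $I/2\preceq T\preceq2I$ for large $m$. The vector $p$ minimizes $z^\top Tz$ over $v+V_t$. Hence $\norm{Tp}_2^2\le2p^\top Tp\le2v^\top Tv\le4$, and
\[
\norm{r_t}_2\le\norm{r_{t+1}}_2+2|\lambda|\le3m^2\norm{r_{t+1}}_2 .
\]
Thus $\norm{r_k}_2\ge(3m^2)^{-m/2}$. Finally, $r_k$ minimizes $z^\top T^{-1}z$ over $e_1+TV_k$. So $\norm{e_1-Tw}_2\ge\norm{r_k}_2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower-above}]
Define
\[
m=\min\left\{n-1,\left\lfloor\frac{\Lambda}{4\log\Lambda}\right\rfloor\right\},\qquad\eta=m^{-2m},\qquad\theta=7/\sqrt m .
\]
Then $\varepsilon/n\le\eta^2$, and $m\to\infty$ as $n\to\infty$. Let $U\in\mathbb R^{n\times m}$ have entries $U_{ij}=\sqrt{2/n}\,\cos(\pi j(i-\frac12)/n)$. Its columns are orthonormal and orthogonal to $\one$. Put
\[
\varphi=\sqrt n\,Ue_1,\qquad Y=m^{-2}UGU^\top+\frac\eta n(\varphi\one^\top+\one\varphi^\top),\qquad A=\frac{\one\one^\top+nY}{1+\theta}.
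\]
The matrix $A$ is symmetric, and a product with it can be computed from one product with $G$. If $\norm G\le3\sqrt m$, then $n|Y_{ij}|\le6/\sqrt m+3\eta\le\theta$. For large $n$ this gives $A\in[\rho,1]^{n\times n}$. We show that, on this event, an $\varepsilon$-scaling of $A$ yields an accurate solution of $Tw=e_1$.

Write the scaling as
\[
t\,\diag(\one+u)\left(\one\one^\top/n+Y\right)\diag(\one+v),
\]
where $t>0$, and $u,v$ have mean zero and entries greater than $-1$. Use the norm $\norm z_*=\norm z_1/n$, so that $\norm u_*,\norm v_*\le2$. The average row sum is at least $1-\eta^2$ and at most $t(1+\theta)$, so $t\ge1/2$. Since $Y\one=\eta\varphi$, the vector of row sums is
\[
r=t(\one+u)\cdot(\one+\eta\varphi+Yv).
\]
Let $\Pi$ subtract the mean from a vector; it increases $\norm\cdot_*$ by a factor of at most $2$. We have $\norm{\Pi r}_*\le2\eta^2$, $\norm\varphi_\infty\le2$ and $\norm{Yv}_\infty\le\theta\norm v_*$. Applying $\Pi$ to $r/t$ gives
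\begin{equation}\label{eq-linearize}
\norm{u+\eta\varphi+\Pi Yv}_*\le4\eta^2+2\norm u_*\left(2\eta+\theta\norm v_*\right).
\end{equation}
The column sums give the same inequality with $u$ and $v$ exchanged. Let $\ell=\max\{\norm u_*,\norm v_*\}\le2$. As $\norm\varphi_*\le1$, we obtain
\[
\ell\le\eta+2\theta\ell+4\eta^2+4(\eta+\theta)\ell .
\]
For large $m$ this forces $\ell\le2\eta$. The right side of~\eqref{eq-linearize} is then at most $13\eta^2$.

For every $z$ we have $\norm{U^\top z}_2/\sqrt n\le\sqrt{2m}\,\norm z_*$. Also $U^\top\Pi Yv=m^{-2}GU^\top v$, because $v\perp\one$ and $U^\top\one=0$; the same holds for $u$. Apply $U^\top/\sqrt n$ to the vectors in the two versions of~\eqref{eq-linearize} and add. The vector $w=-U^\top(u+v)/(2\eta\sqrt n)$, which is computed from the output alone, satisfies
\[
\norm{Tw-e_1}_2\le20\sqrt m\,\eta<\tfrac12(3m^2)^{-m/2}.
\]
This happens with probability at least $2/3-o(1)$. The same is then true, over $G$ alone, for some fixed choice of the algorithm's random bits. By Lemma~\ref{lem-linear}, we conclude that $k>m/2-1$.
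\end{proof}

\end{document}
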